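\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\title{\bf A short proof of the generalization bound\\
for $\psi$-weakly dependent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We give a short and self-contained proof of the generalization bound of Diop
and Kengne for $\psi$-weakly dependent processes, including the Bernstein-type
inequality on which it rests. We add to the centered losses an imaginary
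Gaussian process that cancels their covariances. The bound then follows by
cutting each moment at its largest time gap and applying Markov's inequality.
No cumulants, blocks or couplings are needed. The argument also gives a better
exponent, and we identify a normalization that the original statement requires.

\section{Introduction}

A basic question of statistical learning is whether the average loss on a
sample is close to the expected loss, simultaneously for all the predictors of
a class. For time series, this question has to be answered without
independence, and often without mixing. The $\psi$-weak dependence of Doukhan
and Louhichi \cite{DL} is suited to this situation, since it only restricts
covariances between Lipschitz functions of the past and of the future.

\medskip

Let $Z_t=(X_t,Y_t)$, $t\in\Z$, be a stationary process in
$\mathcal Z=\mathcal X\times\mathcal Y$, observed at times $1,\dots,n$. Fix a
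class $\mathcal H$ of predictors $h:\mathcal X\to\mathcal Y$ and a loss
$\ell:\mathcal Y^2\to[0,\infty)$, and write $\ell(h,z)=\ell(h(x),y)$ for
$z=(x,y)$. The risk and the empirical risk of $h$ are
\[
R(h)=\E\,\ell(h,Z_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h,Z_t).
\]
The main theorem of Diop and Kengne \cite[Theorem 3.2]{DK} is a non-asymptotic
exponential bound for $\sup_{h\in\mathcal H}[R(h)-\widehat R_n(h)]$. It yields
the consistency of empirical risk minimization (ERM).

\medskip

The proof in \cite{DK} is a covering argument, and the difficulty lies in the
Bernstein-type inequality that it quotes from Doukhan and Neumann
\cite[Theorem 1]{DN}. That inequality extends one of Kallabis and Neumann
\cite{KN} and is proved in three stages. One first estimates the centered
moments of Statulevi\v{c}ius (also called Boolean cumulants). One then converts
them into ordinary cumulants by a combinatorial formula from \cite{SS}.
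Finally, the lemma of Bentkus and Rudzkis \cite{BR} turns cumulant bounds into
a tail bound. See \cite{DJS} for a survey of this method. Proofs by blocks and
coupling, as in \cite{MPR} and \cite{W}, work under different hypotheses, on
$\tau$- or $\varphi$-coefficients. The direct expansion of moments in \cite{DL}
is elementary, but it gives neither the Gaussian rate nor the exact variance;
see \cite[Section 4.4]{DN08}.

\medskip

We show that a direct expansion suffices once the covariances have been
removed. The contributions are as follows.
\begin{enumerate}
\item[(i)] \textbf{An elementary proof}. Let $W_t$ be the centered losses, and
let $G$ be an independent Gaussian vector with the same covariance. All the
products $(W_s+\ii G_s)(W_t+\ii G_t)$ have mean zero. The variance therefore
factors out exactly, and what remains can be bounded term by term in absolute
value. The only results quoted are Wick's formula for Gaussian moments and the
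inequalities of Markov and Cantelli.
\item[(ii)] \textbf{No loss in the bound}. We keep the exact variance term and
the numerical constants of \cite{DK}, for all four types of dependence. The
same proof improves the exponent $1/(\mu+2)$ to $1/(\mu+3/2)$.
\item[(iii)] \textbf{A necessary normalization}. The statement in \cite{DK}
takes a certain covariance constant $K$ equal to the bound $M$ on the loss.
This is valid after a rescaling of the norms, but can be false without it. We
treat an arbitrary $K$.
\end{enumerate}
Several ingredients are classical. Cutting at the largest gap comes from
\cite{DL}, and the product bound of Step 2 below is a familiar device in
polymer expansions. Averaging over an imaginary Gaussian is a standard
representation of Hermite polynomials and Wick products; for the latter, see
\cite[Chapter 3]{J}. Replacing the exponential by a polynomial of even degree
in Markov's inequality is the idea of \cite{BR}, and the covering argument is
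the usual one \cite{CS}. We have not seen the imaginary Gaussian combined with
largest-gap cutting before.

\medskip

Section 2 fixes the assumptions, Section 3 states the results, and Section 4
contains the proofs.

\section{Notations and assumptions}

The setting is that of \cite{DK}. The sets $\mathcal X$ and $\mathcal Y$ lie in
separable Banach spaces, and a product of spaces carries the sum of the norms.
We write $\lip(g)$ for the Lipschitz constant of $g$, and
$\mathcal N(\mathcal H,\delta)$ for the least number of closed
$\|\cdot\|_\infty$-balls of radius $\delta$, centered in $\mathcal H$, that
cover $\mathcal H$.
\begin{enumerate}
\item[(\textbf{A1}):] The predictors in $\mathcal H$ are uniformly bounded and
$\mathcal K_{\mathcal H}$-Lipschitz.
\item[(\textbf{A2}):] The loss is bounded and $\mathcal K_\ell$-Lipschitz. We
put $M=\sup_{h\in\mathcal H}\sup_{z\in\mathcal Z}\ell(h,z)$.
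\end{enumerate}
Let $L>0$ be any constant such that
$|\ell(h_1,z)-\ell(h_2,z)|\le L\|h_1-h_2\|_\infty$ for all
$h_1,h_2\in\mathcal H$ and $z\in\mathcal Z$, and set
\[
\Gamma=\sup_{h\in\mathcal H}\lip\big(\ell(h,\cdot)\big)
\le\mathcal K_\ell\max(\mathcal K_{\mathcal H},1).
\]

\begin{Def}\label{def}
Let $(\epsilon_r)_{r\ge0}$ be nonincreasing with limit zero. The process
$(Z_t)$ is $(\psi,\epsilon)$-weakly dependent if
\[
\big|\cov\big(g_1(Z_{s_1},\dots,Z_{s_u}),g_2(Z_{t_1},\dots,Z_{t_v})\big)\big|
\le\psi\big(\lip(g_1),\lip(g_2),u,v\big)\,\epsilon_r
\]
for all bounded $1$-Lipschitz real functions $g_1,g_2$, whenever $u,v\ge1$,
$r\ge0$ and
\begin{equation}\label{times}
s_1\le\dots\le s_u\le s_u+r\le t_1\le\dots\le t_v .
\end{equation}
\end{Def}
The choices $\psi(a,b,u,v)=vb$, $ua+vb$, $uvab$ and $ua+vb+uvab$ define
$\theta$-, $\eta$-, $\kappa$- and $\lambda$-weak dependence respectively.
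\begin{enumerate}
\item[(\textbf{A3}):] $(Z_t)$ is stationary and $(\psi,\epsilon)$-weakly
dependent for one of these four choices, and for some $L_1,L_2,\mu\ge0$,
\begin{equation}\label{decay}
\sum_{r\ge0}(r+1)^k\epsilon_r\le L_1L_2^k(k!)^\mu\qquad\text{for all }k\ge0 .
\end{equation}
\end{enumerate}
Ergodicity, which is also assumed in \cite{DK}, is not needed. We suppose that
$M,L_1,L_2>0$, since otherwise each loss $\ell(h,Z_t)$ is almost surely
constant.

\medskip

Weak dependence is used only through products. We call $K$ a \emph{covariance
constant} of a sequence $(W_t)$ bounded by $M$ if, for all times as in
\eqref{times},
\begin{equation}\label{cov}
\big|\cov(W_{s_1}\cdots W_{s_u},\,W_{t_1}\cdots W_{t_v})\big|
\le K^2M^{u+v-2}(u+v+uv)\,\epsilon_r .
\end{equation}
This is weaker than the condition of \cite{DN} invoked in \cite{DK}, which has
$2v$, $u+v$, $uv$ or $(u+v+uv)/2$ in place of $u+v+uv$.

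\section{Main results}

\subsection{Generalization bound and consistency}

We begin with the deviation of a single sum.

\begin{prop}\label{prop}
Let $W_1,\dots,W_n$ be centered real random variables with $|W_t|\le M$, and
assume \eqref{decay} and \eqref{cov}. Put $S=W_1+\dots+W_n$, let $A>0$ satisfy
$A\ge\E S^2$, and set
\[
B=2ML_2\max\Big(\frac{2^{4+\mu}nK^2L_1}{A},1\Big).
\]
If $x,b>0$ satisfy $b\le6$ or $x\ge\sqrt6\,B\,b^{\mu+3/2}$, then
\begin{equation}\label{general}
P\{S\ge x\}\le\exp\Big(-\frac{x^2/2}{A+x^2/b}\Big).
\end{equation}
In particular, for all $x>0$,
\begin{equation}\label{bernstein}
P\{S\ge x\}\le
\exp\Big(-\frac{x^2/2}{A+B^{1/(\mu+2)}x^{(2\mu+3)/(\mu+2)}}\Big).
\end{equation}
\end{prop}

The uniform version is the theorem of Diop and Kengne.

\begin{thm}\label{main}
Assume {\rm(\textbf{A1})--(\textbf{A3})}. Let $K$ be a covariance constant of
$(R(h)-\ell(h,Z_t))_t$ for every $h\in\mathcal H$; one can always take
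$K=\max(M,\Gamma)$. Let $n\ge1$, let $A_n>0$ satisfy
$A_n\ge\mathrm{Var}\big(\sum_{t=1}^n\ell(h,Z_t)\big)$ for every
$h\in\mathcal H$, and set
\[
B_n=2ML_2\max\Big(\frac{2^{4+\mu}nK^2L_1}{A_n},1\Big).
\]
Then, for all $\varepsilon>0$,
\begin{equation}\label{uniform}
P\Big\{\sup_{h\in\mathcal H}\big[R(h)-\widehat R_n(h)\big]>\varepsilon\Big\}
\le\mathcal N\Big(\mathcal H,\frac{\varepsilon}{4L}\Big)
\exp\Big(-\frac{n^2\varepsilon^2/8}
{A_n+B_n^{1/(\mu+2)}(n\varepsilon/2)^{(2\mu+3)/(\mu+2)}}\Big).
\end{equation}
The same bound holds for $\widehat R_n(h)-R(h)$.
\end{thm}

By \eqref{cov} with $u=v=1$ and \eqref{decay} with $k=0$, one may take
$A_n=6nK^2L_1$, and then $B_n$ does not depend on $n$. If the covering numbers
are finite, it follows that $\sup_h|R(h)-\widehat R_n(h)|\to0$ in probability.
The excess risk of a minimizer of $\widehat R_n$ is at most twice this
supremum, so ERM is consistent.

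\begin{rmrk}
{\rm Taking $b=(x/(\sqrt6B))^{2/(2\mu+3)}$ in \eqref{general} shows that the
denominator in \eqref{uniform} can be replaced by
\[
A_n+(6B_n^2)^{1/(2\mu+3)}(n\varepsilon/2)^{(4\mu+4)/(2\mu+3)} .
\]
For fixed $\varepsilon$ and the above $A_n$, the exponent is then of order
$n^{1/(\mu+3/2)}$ instead of $n^{1/(\mu+2)}$.}
\end{rmrk}

\subsection{Comparison with the original statements}

The counterexamples for the next two remarks are given in Section
\ref{examples}. They play no part in the proof of the theorem.

\begin{rmrk}\label{rmkK}
{\rm Theorem 3.2 of \cite{DK} is \eqref{uniform} with $K=M$, and its proof
asserts that the covariance condition of \cite{DN} holds with this value.
Whenever that assertion is correct, Theorem \ref{main} gives exactly the
printed inequality. It also does so whenever $\Gamma\le M$. This is only a
normalization: if $\Gamma>M$, multiply the norms by $\Gamma/M$, and multiply
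$\epsilon_r$ and $L_1$ by $(\Gamma/M)^2$. Some such normalization is necessary,
since under (\textbf{A1})--(\textbf{A3}) alone, \eqref{uniform} can fail with
$K=M$.}
\end{rmrk}

\begin{rmrk}\label{rmkpoly}
{\rm A separate asymptotic statement, \cite[Theorem 3.4]{DK}, replaces
\eqref{decay} by $\epsilon_r=O(r^{-2})$. For a finite class, fixed
$\varepsilon$ and variances $O(n)$, it would bound the left side of
\eqref{uniform} by $O(e^{-cn})$ with $c>0$. We do not reprove it, because this
conclusion can fail even when $\epsilon_r=O(r^{-4})$.}
\end{rmrk}

\section{Proofs of the main results}

\subsection{Proof of Proposition \ref{prop}}

Dividing $W_t$, $K$, $B$, $x$ by $M$ and $A$ by $M^2$, we may assume that
$M=1$. Let $(G_1,\dots,G_n)$ be a centered Gaussian vector, independent of
$(W_t)$, with the same covariance $\gamma(s,t)=\E W_sW_t$. Put
\[
\xi_t=W_t+\ii G_t,\qquad\text{so that}\qquad
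\E\xi_t=0\quad\text{and}\quad\E\xi_s\xi_t=0\quad\text{for all }s,t .
\]
A \emph{tuple} is a sequence $T=(t_1\le\dots\le t_k)$ in $\{1,\dots,n\}$. We
write $|T|=k\ge1$ and $\xi_T=\xi_{t_1}\cdots\xi_{t_k}$. If $k\ge2$, let $r(T)$
be the largest of the gaps $t_{j+1}-t_j$. Cut $T$ at the first gap of that size
into a left part $T'$ and a right part $T''$, and set
\[
c(T)=\big|\E\xi_T-\E\xi_{T'}\,\E\xi_{T''}\big| .
\]
Set $c(T)=0$ if $k=1$, and let $V_k=\sum_{|T|=k}c(T)$. The purpose of $G$ is to
make $V_2=0$.

\medskip
\noindent\textbf{Step 1: one cut.}
Wick's formula \cite[Theorem 1.28]{J} says that the mean of a product of
centered jointly Gaussian variables is the sum, over all partitions of the
factors into pairs, of the products of the covariances of the pairs. Expanding
$\xi_T$ therefore gives
\[
\E\xi_T=\sum_\pi\ \prod_{\{j,l\}\in\pi}\big(-\gamma(t_j,t_l)\big)\
\E\prod_{j\text{ unpaired}}W_{t_j},
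\]
where $\pi$ runs over all sets of disjoint pairs in $\{1,\dots,k\}$, including
the empty one. Let $I_k$ be the number of these sets. The product
$\E\xi_{T'}\,\E\xi_{T''}$ has the same expansion, except that no pair may cross
the cut and the last expectation is factorized at the cut.

Compare the two expansions term by term, with $r=r(T)$. All the factors have
modulus at most one. If a pair of $\pi$ crosses the cut, its covariance is at
most $3K^2\epsilon_r$ in modulus, by \eqref{cov}. If none does, the two terms
differ by at most the modulus of the covariance between the unpaired products
on the two sides. This is zero if one of the products is empty, and otherwise
\eqref{cov} applies with $u+v\le k$. Since $3\le k+k^2/4\le k(k+1)/2$, we obtain
\[
c(T)\le\tfrac12k(k+1)\,I_k\,K^2\epsilon_{r(T)} .
\]
At most $n(k-1)(r+1)^{k-2}$ tuples of length $k$ have $r(T)=r$: choose $t_1$,
the position of a largest gap, and the other gaps. By \eqref{decay},
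\begin{equation}\label{Vk}
V_k\le d_k\,nK^2L_1L_2^{k-2}\big((k-2)!\big)^\mu,
\qquad d_k=\tfrac12(k^3-k)I_k .
\end{equation}

\medskip
\noindent\textbf{Step 2: repeated cuts.}
We claim that
\[
|\E\xi_T|\le\sum c(T_1)\cdots c(T_m),
\]
where the sum is over all ways of cutting $T$ at nonzero gaps into $m\ge1$
consecutive pieces. If $|T|=1$, both sides vanish. If $r(T)=0$, then $|T'|=1$,
so that $|\E\xi_T|=c(T)$. Otherwise, apply induction to $T'$ and $T''$ in
$|\E\xi_T|\le c(T)+|\E\xi_{T'}|\,|\E\xi_{T''}|$.

The pieces $T_1,\dots,T_m$ occupy disjoint time intervals. They are thus
distinct, and the \emph{set} $\{T_1,\dots,T_m\}$ determines both $T$ and the
cuts. Hence, for $\lambda>0$ and any integer $p\ge3$,
\begin{equation}\label{product}
1+\sum_{|T|\le p}\lambda^{|T|}|\E\xi_T|
\le\prod_{|T|\le p}\big(1+\lambda^{|T|}c(T)\big)
\le\exp\Big(\sum_{k=3}^pV_k\lambda^k\Big).
\end{equation}
To return to $S$, let $\Xi=\xi_1+\dots+\xi_n$ and $\sigma^2=\E S^2\le A$. The
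Gaussian variable $G_1+\dots+G_n$ also has variance $\sigma^2$, so
\[
\E e^{zS}=e^{\sigma^2z^2/2}\,\E e^{z\Xi}\qquad(z\in\mathbb C).
\]
Compare the Taylor coefficients up to degree $p$, and use
$\binom pk\le p^k/k!$, the bound $|\E\Xi^k|\le k!\sum_{|T|=k}|\E\xi_T|$, and
\eqref{product}. This gives
\begin{equation}\label{moment}
\E\Big(1+\frac{\lambda S}p\Big)^p
\le\sum_{k=0}^p\frac{\lambda^k|\E S^k|}{k!}
\le e^{\sigma^2\lambda^2/2}\sum_{k=0}^p\frac{\lambda^k|\E\Xi^k|}{k!}
\le\exp\Big(\frac{A\lambda^2}2+\sum_{k=3}^pV_k\lambda^k\Big).
\end{equation}

\medskip
\noindent\textbf{Step 3: Markov's inequality.}
Put $a=x^2/A$ and $y=ab/(a+b)$. Then \eqref{general} reads
$P\{S\ge x\}\le e^{-y/2}$.

If $b\le6$, Cantelli's inequality $P\{S\ge x\}\le1/(1+a)$ suffices. Indeed,
$y/2\le3a/(a+6)\le\log(1+a)$, where the last inequality follows by
differentiation from $18(1+a)\le(a+6)^2$.

Suppose now that $b>6$ and $x\ge\sqrt6\,Bb^{\mu+3/2}$, and let $p$ be the even
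integer in $[2b,2b+2)$. We check in Step~4 that \eqref{Vk} implies
\begin{equation}\label{geometric}
V_k\le\frac A4\Big(\frac xb\Big)^{k-2}\qquad(3\le k\le p).
\end{equation}
Take $\lambda=y/x$ and write $\rho=y/b<1$, so that $A\lambda^2=y(1-\rho)$. The
exponent in \eqref{moment} is at most
\[
A\lambda^2\Big(\frac12+\frac14\,\frac{\rho}{1-\rho}\Big)
=\frac y2-\frac{y\rho}4 .
\]
The variable $(1+\lambda S/p)^p$ is nonnegative, and on $\{S\ge x\}$ it is at
least
\[
(1+y/p)^p\ge e^{y-y^2/(2p)}\ge e^{y-y\rho/4}.
\]
Markov's inequality gives $P\{S\ge x\}\le e^{-y/2}$, which is \eqref{general}.

To obtain \eqref{bernstein}, take $b=(x/B)^{1/(\mu+2)}$. This choice is allowed,
since $x=Bb^{\mu+2}\ge\sqrt6\,Bb^{\mu+3/2}$ when $b>6$.

\medskip
\noindent\textbf{Step 4: the constants.}
It remains to verify \eqref{geometric}. Let $3\le k\le p$ and $j=k-2\le2b$. By
induction, $j!\le2(j/2)^j\le2b^j$. The definition of $B$ gives $L_2\le B/2$ and
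$2^\mu nK^2L_1L_2\le AB/32$. Thus \eqref{Vk} yields
\[
V_k\le d_k\,\frac A{16}\Big(\frac{Bb^\mu}2\Big)^{k-2}.
\]
Put $\beta=\sqrt{6b}\in[6,b]$ and $q=4\beta/5$, so that
$q^2-q\ge3.84\,b-0.8\,b\ge p$. From $I_3=4$, $I_4=10$ and
$I_{k+1}=I_k+kI_{k-1}$, induction gives $I_k\le4q^{k-3}$ for $3\le k\le p$.
Also $\frac12(k^3-k)\le12\,(5/2)^{k-3}$, because the ratio of consecutive terms
on the left is $(k+2)/(k-1)\le5/2$. Therefore
\[
d_k\le48(2\beta)^{k-3}\le4(2\beta)^{k-2}
\qquad\text{and}\qquad
V_k\le\frac A4\,(\beta Bb^\mu)^{k-2}.
\]
Since $\beta Bb^\mu\le x/b$, this proves \eqref{geometric}. \qed

\subsection{Proof of Theorem \ref{main}}

We first check that $K=\max(M,\Gamma)$ is a covariance constant. The function
$f_h=R(h)-\ell(h,\cdot)$ is $\Gamma$-Lipschitz, and $|f_h|\le M$ because
$0\le\ell(h,\cdot)\le M$. Hence $f_h(z_1)\cdots f_h(z_u)/(KM^{u-1})$ is
$1$-Lipschitz and bounded by one. Each of the four functions $\psi$ is at most
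$u+v+uv$ when its first two arguments lie in $[0,1]$. Definition \ref{def}
therefore gives \eqref{cov} for $W_t=f_h(Z_t)$.

Now let $K$ be as in the statement. We may assume that
$N=\mathcal N(\mathcal H,\varepsilon/(4L))$ is finite. Let $h_1,\dots,h_N$ be
the centers of a corresponding cover. The map $h\mapsto R(h)-\widehat R_n(h)$
is $2L$-Lipschitz, so
\[
\Big\{\sup_{h\in\mathcal H}\big[R(h)-\widehat R_n(h)\big]>\varepsilon\Big\}
\subset\bigcup_{j=1}^N
\Big\{\sum_{t=1}^nf_{h_j}(Z_t)\ge\frac{n\varepsilon}2\Big\}.
\]
Applying \eqref{bernstein} with $x=n\varepsilon/2$ to each of these events
gives \eqref{uniform}. For the opposite deviation, replace $f_h$ by $-f_h$.
\qed

\subsection{Proofs of Remarks \ref{rmkK} and \ref{rmkpoly}}\label{examples}

In both examples $\mathcal X$ is a point, $\mathcal Y=\{0,\delta\}\subset\R$,
$\ell(y,y')=|y-y'|/\delta$, and $\mathcal H$ consists of the two constant
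predictors. Thus $M=1$, and a function $g$ on $\mathcal Z^u$ has oscillation at
most $u\delta\lip(g)$.

\medskip
\noindent(i) Let $0<\delta<1$, and let the $Y_t$ be independent with
$P\{Y_t=0\}=0.01$. This process is $\kappa$-weakly dependent with
$\epsilon_0=\delta^2$ and $\epsilon_r=0$ for $r\ge1$. Since
$(\log(1/\delta))^k/k!\le1/\delta$, condition \eqref{decay} holds with $\mu=1$,
$L_1=\delta$ and $L_2=1/\log(1/\delta)$. Take $n=1$, $A_1=0.01$ and
$\varepsilon=0.9$. The predictor $h\equiv0$ shows that the left side of
\eqref{uniform} is at least $0.01$. With $K=M$, however, $B_1\to0$ as
$\delta\to0$, and the right side tends to $2e^{-81/8}<10^{-4}$.

\medskip
\noindent(ii) Let $\delta=1$. Let $(U_s)_{s\in\Z}$ be independent nonnegative
integer variables with $P\{U_s>j\}=(j+2)^{-5}$ for $j\ge0$, and define the
stationary ergodic process
\[
Y_t=\max_{j\ge0}\mathbf 1\{U_{t-j}>j\}.
\]
Restrict the maximum to $j<r$, an empty maximum being zero. The resulting
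variable depends only on $(U_s)_{s>t-r}$, and it differs from $Y_t$ with
probability at most $\epsilon_r=\sum_{j\ge r}(j+2)^{-5}=O(r^{-4})$. Making this
replacement in the arguments of $g_2$ bounds the covariance in Definition
\ref{def} by $uv\lip(g_1)\lip(g_2)\epsilon_r$. So the process is
$\kappa$-weakly dependent, and the variances of the sums of losses are $O(n)$.
For $h\equiv1$ we have $R(h)\ge1-\epsilon_0>1/2$, while $\widehat R_n(h)=0$ on
$\{U_1\ge n\}$. For $\varepsilon=1/2$, the left side of \eqref{uniform} is thus
at least $(n+1)^{-5}$. \qed

\end{document}
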